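# Mismatched Distortion for Separately Coded Sources: A Markov Lemma for Arbitrary Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correlated memoryless sources are compressed by separate codes, of which only the rates and distortions are known. We ask what can be guaranteed under a second distortion measure that couples the sources. For finite alphabets with a strictly positive joint distribution, we characterize this guarantee in single-letter form when the codes are rate-distortion optimal. If the optimal test channels are regular (unique for their slope and of full support) and the mismatch is generic, the characterization remains exact for all sufficiently small excess rates. For Gaussian sources and quadratic distortion measures, we characterize the guarantee at all rates, provided the covariance matrix dominates an explicit function of the distortions. This condition is sharp for two sources with equal distortions. Finally, in the positive regular case and the nonsingular quadratic Gaussian case, we show that all optimal codes obey the Markov lemma in relative entropy, even if they are identical or jointly designed. Followed by Slepian–Wolf coding, they attain exactly the Berger–Tung rates.

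## I. Introduction

### A. Problem Formulation

Let $X(1),X(2),\dots$ be i.i.d. copies of a vector $X=(X_1,\dots,X_K)$, and write $X_k^n$ for the first $n$ letters of component $k$. An oracle supplies one source code $f_k:\mathcal X_k^n\to\mathcal Y_k^n$ for each component, and promises that

$$\frac1n\log|f_k(\mathcal X_k^n)|\le R_k,\qquad \frac1n\sum_{i=1}^n\mathbb E\rho_k(X_k(i),Y_k(i))\le D_k, \tag{1}$$

where $Y_k^n=f_k(X_k^n)$. The reconstructions are then judged together, by a distortion measure $\tilde\rho(x_1,\dots,x_K,y_1,\dots,y_K)$. How large can the resulting distortion be?

For $K=1$, this question was posed and answered by Niesen, Shah, and Wornell [1]. The answer is the largest value of $\mathbb E\tilde\rho$ over the test channels that meet the rate and distortion constraints.

For $K\ge2$, the value of $\tilde\rho$ depends on how the errors of different codes are correlated. The promise (1) concerns one code at a time and appears to say nothing about this. The oracle may return the same code $K$ times, or it may design the codes together so that their errors reinforce each other. We show that (1) nevertheless controls the joint behavior of the codes, and often determines it.

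### B. Related Work

The theorem of [1] can be applied to $(f_1,\dots,f_K)$ as one code. This ignores that the encoders are separate, and Example 2 shows that the loss can be an arbitrarily large factor. A different mismatch problem, in which a codebook is designed for an encoder that uses the wrong measure, is studied in [2], [3].

The Markov lemma of Berger [4] and Tung [5] states that *independently drawn random* codebooks act jointly as independent test channels. Estimation from data compressed separately by random codes is analyzed in [6], and lattice quantizers at high resolution in [7]. For *one* arbitrary good code, the joint type and the backward channel are known to approach those of the optimal test channel [8], [9]. To our knowledge, no corresponding result was known for several arbitrary codes.

The maximal correlation bounds of [10], [11] apply to arbitrary separate encoders, but do not use the rate. Wagner, Kelly, and Altuğ [12] showed that Berger–Tung coding is suboptimal for some sources with nearly common components. Shirani and Pradhan [13] showed that single-letter random code ensembles destroy the correlation between nearly equal inputs. For the binary symmetric source, Example 1 proves such a loss for every nearly optimal code. Deliberately correlated quantization errors are used in [14].

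Our converses use an auxiliary source that makes the components conditionally independent. This idea is taken from the outer bound of Wagner and Anantharam [15]; see also [16]. Theorem 2 adapts their argument, with an erasure as the auxiliary source and with the chain rule in the form of the area theorem [17]. The Gaussian results also use the I-MMSE relation [18].

### C. Distortion Measures That Couple Components

The color planes of an image may be coded separately, while the eye responds mainly to one linear combination of their errors. Consecutive video frames may be coded separately, and the difference between their errors is then seen as flicker. Sensors or clients may compress their own vectors, while only the average is of interest. In each case, the codes come with individual guarantees, but the relevant distortion contains cross terms.

### D. Outline of Results

- *Can the oracle coordinate good codes?* For strictly positive finite sources, coordination reduces to time sharing when the codes are optimal. For regular components and generic $\tilde\rho$, independent test channels give the exact worst case on a whole range of rates above the optimum (Theorems 1, 2, 3).
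- *Can a good code be stable under small changes of its input?* Not for the binary symmetric source. Stability against a fraction $p$ of flipped letters costs an excess rate of order at least $p$, and order $p\log(1/p)$ suffices (Example 1).
- *What if the codes are far from optimal?* For Gaussian sources and quadratic measures, a matrix version of Shannon's bound gives the exact guarantee at every rate, up to an explicit correlation threshold (Theorem 5). For two components with equal distortions, the threshold is sharp (Theorem 6).
- *Can point-to-point codes replace random codebooks in a network?* For strictly positive finite sources with regular components, and for nonsingular Gaussian sources under squared error, any optimal codes can (Theorem 7 and Corollary 8).

### E. Organization

Section II states the results, Section III proves them, and Section IV concludes.

## II. Main Results

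Let $P$ be the law of $X$, with marginals $P_k$. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy. For a tuple of codes $f=(f_1,\dots,f_K)$, let $R(f_k)$ and $D(f_k)$ be the two left-hand sides in (1). Let $Q_f$ be the law of $(X(i),Y(i))$, averaged over $i\in\{1,\dots,n\}$.

Fix $R=(R_k)$ and $D=(D_k)$. A sequence of tuples is *admissible* if $\limsup R(f_k)\le R_k$ and $\limsup D(f_k)\le D_k$ for all $k$. The best possible guarantee is

$$\mathsf D^*(R,D)\triangleq\sup\ \limsup\ \mathbb E_{Q_f}\tilde\rho,$$

where the supremum is over admissible sequences.

Let $\mathsf R_k$ be the rate-distortion function of $(P_k,\rho_k)$. We assume that the *excess rates* $r_k\triangleq R_k-\mathsf R_k(D_k)$ are nonnegative and finite. A sequence is *optimal* if it is admissible with all $r_k=0$.

### A. Single-Letter Characterizations

In this section all alphabets are finite, with at least two letters, and $P$ is strictly positive. Set

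$$\delta\triangleq\min_x\frac{P(x)}{\prod_kP_k(x_k)}\in(0,1].$$

For $s\in(0,1]$, let $\mathcal Q_s(R,D)$ be the set of $(X,Y)$ marginals of laws

$$P(x)\,p(t)\prod_{k=1}^KQ_{k,t}(y_k|x_k), \tag{2}$$

with $T$ finitely valued, that satisfy for every $k$

$$(1-s)I(X_k;Y_k)+sI(X_k;Y_k|T)\le R_k,\qquad\mathbb E\rho_k\le D_k. \tag{3}$$

Let $\mathsf D_s(R,D)$ be the maximum of $\mathbb E_Q\tilde\rho$ over this set. The set $\mathcal Q_1$ describes independent test channels with time sharing. Since $\mathsf R_k(D_k)\le I(X_k;Y_k)\le I(X_k;Y_k|T)$,

$$\mathcal Q_1(R,D)\subset\mathcal Q_\delta(R,D)\subset\mathcal Q_1(R',D),\qquad R_k'\triangleq\mathsf R_k(D_k)+r_k/\delta. \tag{4}$$

The first theorem is a standard achievability statement, and the second is its converse.

**Theorem 1.** $\mathsf D^*(R,D)\ge\mathsf D_1(R,D)$.

**Theorem 2.** *For every $n$, every tuple satisfying* (1) *has $Q_f\in\mathcal Q_\delta(R,D)$. Every limit point of $Q_f$ along an admissible sequence also lies in this set. Hence $\mathsf D^*(R,D)\le\mathsf D_\delta(R,D)$.*

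Call component $k$ *regular* if there is a $\lambda_k>0$ for which $I(X_k;Y_k)+\lambda_k\mathbb E\rho_k$ has a unique minimizing test channel $Q_k^*$, and this channel has distortion $D_k$ and uses every letter of $\mathcal Y_k$. When all components are regular, define

$$Q^*(x,y)\triangleq P(x)\prod_kQ_k^*(y_k|x_k).$$

The measure $\tilde\rho$, as seen by component $k$, is then

$$\tilde\rho_k(x_k,y_k)\triangleq\sum_{x_{-k},\,y_{-k}}P(x_{-k}|x_k)\prod_{l\ne k}Q_l^*(y_l|x_l)\,\tilde\rho(x,y),$$

where the subscript $-k$ denotes all components other than $k$.

**Theorem 3.**

a) *If all $r_k=0$, then $\mathsf D^*(R,D)=\mathsf D_1(R,D)$. If the components are also regular, then $Q_f\to Q^*$ along every optimal sequence.*

b) *Suppose that all components are regular and that no $\tilde\rho_k$ has the form $\alpha(x_k)+\beta\rho_k(x_k,y_k)$ with $\beta\in\mathbb R$. Then there is an $r_0>0$, depending on $P$, $D$, and the distortion measures, such that $\max_kr_k\le r_0$ implies*

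$$\mathsf D^*(R,D)=\mathsf D_\delta(R,D)=\max\sum_{x,y}P(x)\prod_kQ_k(y_k|x_k)\,\tilde\rho(x,y). \tag{5}$$

*The maximum is over test channels with $I(X_k;Y_k)\le R_k$ and $\mathbb E\rho_k\le D_k$.*

The condition in part b says that every component is in fact mismatched. It excludes only a finite union of proper linear subspaces of measures $\tilde\rho$. The next example shows that both the positivity of $P$ and some restriction on the rates are needed.

**Example 1.** Let $X_1$ be a fair bit, and obtain $X_2$ by flipping it with probability $p\in(0,1/2)$, so that $\delta=2p$. Use Hamming distortion with a common level $D\in(0,1/2)$ and a common excess rate $r$. Both components are regular, and $Q_k^*$ is a binary symmetric channel with crossover probability $D$.

By Theorem 3, the two reconstructions produced by optimal codes asymptotically disagree in at least a fraction $2D(1-D)$ of the positions. This holds for every $p>0$, even if $f_1=f_2$. At $p=0$, identical codes agree everywhere.

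To quantify this, note that by regularity and compactness there is a $c=c(D)>0$ with the following property. If $I(X_2;Y_2|T)\le\mathsf R_2(D)+c$ and $\mathbb E\rho_2\le D$, then with probability at least $1/2$ all entries of $Q_{2,T}$ are at least $D/2$. Theorem 2 and (4) therefore give, for every blocklength,

$$r\le2cp\quad\Longrightarrow\quad Q_f(Y_1\ne Y_2)\ge D/4. \tag{6}$$

Suppose that each reconstruction letter of a code depends on at most $\ell$ source letters. Using this code for both components gives $Q_f(Y_1\neq Y_2)\le\ell p$. Taking $p=D/(8\ell)$ in (6) shows that its excess rate exceeds $cD/(4\ell)$.

Conversely, covering codes of length $\ell$ and radius $\lfloor D\ell\rfloor$ exist with excess rate $O(\ell^{-1}\log\ell)$ [19, Ch. 12]. With $\ell=\lfloor D/(8p)\rfloor$, they give disagreement at most $D/8$ and $r=O(p\log(1/p))$. Thus (6) is tight up to a logarithmic factor. For small $p$, these codes also show that $\mathsf D^*>\mathsf D_1$ can occur, with $\tilde\rho=\mathbb 1\{y_1=y_2\}$. $\Diamond$

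### B. Gaussian Sources at All Rates

Now let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is nonsingular with unit diagonal. Let every $\rho_k$ be squared error, with $0<D_k<1$. Here $Q^*$ is the law under which $Y_k$ equals $(1-D_k)X_k$ plus independent Gaussian noise of variance $D_k(1-D_k)$, and $\lambda_k\triangleq1/(2D_k)$.

The main tool is a bound on the rate of one code in terms of its sensitivity to noise.

**Proposition 4.** *Let $U,U_t$ be standard Gaussian vectors in $\mathbb R^n$, jointly Gaussian with $\mathbb EUU_t^T=tI$. Let $g:\mathbb R^n\to\mathbb R^n$ have finite range, with $a\triangleq\frac1n\mathbb E\langle U,g(U)\rangle\ne0$. Then*

$$\frac1nH(g(U))\ \ge\ a^2\int_0^1\frac{dt}{\frac1n\mathbb E\|g(U)-g(U_t)\|^2}.$$

For a tuple $f$, put

$$a_k\triangleq\mathbb E_{Q_f}X_kY_k,\qquad A\triangleq\operatorname{diag}(a_k),\qquad M\triangleq\mathbb E_{Q_f}YY^T.$$

Since $\mathbb E(X_l^n|X_k^n)=\Sigma_{kl}X_k^n$, we have $\mathbb E_{Q_f}YX^T=A\Sigma$. So if $\tilde\rho$ is a quadratic form in $(x,y)$, then $\mathbb E_{Q_f}\tilde\rho$ is an affine function of $(A,M)$.

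Let $N\triangleq\operatorname{diag}\big(1/(e^{2R_k}-1)\big)$. Let $\mathcal M(R,D)$ be the set of pairs $(A,M)$, with $A$ diagonal, such that

$$M\succeq A(\Sigma+N)A,\qquad1-2a_k+M_{kk}\le D_k\quad\text{for all }k. \tag{7}$$

By a Schur complement, the first condition is a linear matrix inequality. The set $\mathcal M(R,D)$ is compact and convex. The diagonal entries of the matrix inequality are Shannon's bounds for the individual codes. Finally, define

$$\varphi(d)\triangleq\frac{d\log(1/d)}{(1-d)^2}-\frac d{1-d},\qquad0<d<1.$$

This function increases from $0$ to $1/2$.

**Theorem 5.**

a) *Along every optimal sequence, the second moments of $Q_f$ converge to those of $Q^*$.*

b) *Every point of $\mathcal M(R,D)$ is the limit of $(A,M)$ along some admissible sequence.*

c) *Suppose that*

$$\Sigma\succeq\operatorname{diag}\big(\varphi(D_1),\dots,\varphi(D_K)\big). \tag{8}$$

*Then, for every $n$ and all rates, every tuple satisfying* (1) *satisfies* (7)*. So does every limit point along an admissible sequence. Hence, for every quadratic $\tilde\rho$, the guarantee is the value of a semidefinite program:*

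$$\mathsf D^*(R,D)=\max_{(A,M)\in\mathcal M(R,D)}\mathbb E\tilde\rho. \tag{9}$$

Condition (8) holds at all distortions if $\Sigma\succeq I/2$, and at all sufficiently small distortions for any nonsingular $\Sigma$. For two components with correlation $\kappa$ and common distortion $D$, it reads $|\kappa|\le1-\varphi(D)$. For $D=1/4$, $1/16$, and $1/256$, this covers correlations up to $0.71$, $0.86$, and $0.98$. The threshold cannot be raised.

**Theorem 6.** *Let $K=2$, $D_1=D_2=D$, and $1-\varphi(D)<|\kappa|<1$. Then there are rates $R_1=R_2$ and a nonnegative quadratic form $\tilde\rho$ for which $\mathsf D^*$ is strictly larger than the right-hand side of* (9).

**Example 2.** Let $e=Y-X$. Under (8), the possible limits of $E=\mathbb E_{Q_f}ee^T$ are exactly the matrices with $E_{kk}\le D_k$ and

$$E\succeq(I-A)\Sigma(I-A)+ANA\quad\text{for some diagonal }A.$$

Take $K=2$ with common $R$ and $D$, and put $\nu=1/(e^{2R}-1)$. By symmetry and convexity we may take $A=aI$. The smallest achievable flicker $\frac12\mathbb E(e_1-e_2)^2$ is then

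$$F=\min\big\{(1-\kappa)(1-a)^2+\nu a^2:\ (1-a)^2+\nu a^2\le D\big\}.$$

The guarantee for the averaged error $\tilde\rho=(e_1+e_2)^2/4$ is $D-F/2$.

Next take optimal codes with common distortion $D$, any $K$, and any nonsingular $\Sigma$. Theorem 5a gives $E\to D^2\Sigma+D(1-D)I$. The bound of [1] must also allow the joint test channel with error covariance $D\Sigma$, which has the same total rate and the same individual distortions. Suppose all correlations equal $\kappa>0$ and $\tilde\rho=(\frac1K\sum_ke_k)^2$. As $K\to\infty$, that bound is at least $\kappa D$, while the exact guarantee tends to $\kappa D^2$. $\Diamond$

### C. The Markov Lemma in Relative Entropy

The preceding results concern one letter at a time. We now describe the law of the whole source block given all the reconstructions, in two settings:

- **(F)** The alphabets are finite, $P$ is strictly positive, and all components are regular. Let $\Lambda$ be the ratio of the largest to the smallest value of $P(x)/\prod_kP_k(x_k)$.
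- **(G)** The setting of Section II-B, without assuming (8). Let $\Lambda$ be the ratio of the largest to the smallest eigenvalue of $\Sigma$.

**Theorem 7.** *Assume* (F) *or* (G)*. For every $n$ and every tuple $f$,*

$$\frac1n\,\mathbb E\,\mathrm{KL}\Big(P_{X^n|Y^n}\,\Big\|\,\prod_{i=1}^nQ^*(\,\cdot\,|Y(i))\Big)\le\Lambda\sum_{k=1}^K\varepsilon_k,$$

*where $\varepsilon_k\triangleq R(f_k)-\mathsf R_k(D_k)+\lambda_k(D(f_k)-D_k)$. Under* (1)*, $\varepsilon_k\le r_k$.*

**Corollary 8.** *Assume* (F) *or* (G)*, and consider any optimal sequence.*

a) *For every $\mathcal A\subset\{1,\dots,K\}$,*

$$\frac1nH(Y_{\mathcal A}^n|Y_{\mathcal A^c}^n)\to I_{Q^*}(X_{\mathcal A};Y_{\mathcal A}|Y_{\mathcal A^c}).$$

b) *Under* (F)*, let $d$ be any single-letter distortion measure with a finite reconstruction alphabet. The least distortion attainable by any function of $Y^n$ converges to $\min_\psi\mathbb E_{Q^*}d(X,\psi(Y))$. Under* (G)*, the same holds for estimating any linear function of $X$ under squared error.*

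Apply Slepian–Wolf coding [20] to the outputs of many blocks. By part a, the resulting rate constraints converge to the Berger–Tung constraints for $Q^*$. By part b, joint decoding attains the Berger–Tung distortions and cannot improve on them.

Gaussian test channels achieve the rate region of the quadratic Gaussian two-encoder problem [16]. That region can therefore be attained with *any* family of asymptotically optimal squared-error quantizers, without dither or independent codebooks.

## III. Proofs

### A. Proof of Theorem 1

By concatenating codes in the proportions $p(t)$, it suffices to treat constant $T$. The covering lemma [21, Ch. 3] gives codes $g_k$ of asymptotic rate at most $I(X_k;Y_k)$ whose input-output joint types converge in probability to $P_kQ_k$.

Let $\pi_1,\dots,\pi_K$ be independent uniform permutations of the $n$ positions, and put $f_k=\pi_k^{-1}\circ g_k\circ\pi_k$. Every realization of $f_k$ has the rate and distortion of $g_k$. Given $X^n$, the $K$ outputs are independent. The conditional law of $Y_k(i)$ is the conditional type of $g_k(\pi_kX_k^n)$ given $\pi_kX_k^n$, averaged over $\pi_k$ and evaluated at the letter $X_k(i)$. This converges in probability to $Q_k(\cdot|X_k(i))$.

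Hence the average of $Q_f$ over the permutations converges to $P\prod_kQ_k$. For each $n$, choose permutations for which $\mathbb E_{Q_f}\tilde\rho$ is at least its average.

### B. Proof of Theorem 2

Write $P=(1-\delta)P'+\delta\prod_kP_k$, where $P'$ is a probability law with marginals $P_k$. Generate each letter together with an auxiliary variable $S$:

- with probability $1-\delta$, draw $X$ from $P'$ and set $S=X$;
- with probability $\delta$, draw $X$ from $\prod_kP_k$ and let $S$ be an erasure symbol.

Given $S$, the components of $X$ are independent. For each fixed $k$, the erasure pattern is independent of $X_k^n$, because both branches have marginal $P_k$.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put

$$T=\big(J,(S(j))_{j\ne J}\big),\qquad(X,Y)=(X(J),Y(J)).$$

Then $(X,Y)\sim Q_f$, and $T$ is independent of $X$. Given $(T,X)$, the sequences $X_1^n,\dots,X_K^n$ are independent. The conditional law of $X_k^n$ depends only on $J$, $X_k$, the erasure pattern, and the unerased letters of component $k$. Thus $(X,T,Y)$ has the form (2).

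It remains to check the rate constraint in (3). Let $\mathcal S_t$ contain each position independently with probability $t$. Define

$$h_k(t)\triangleq\frac1n\sum_{i=1}^n\mathbb E_{\mathcal S_t}\,I\big(X_k(i);Y_k^n\,\big|\,X_k(j),\ j\in\mathcal S_t\setminus\{i\}\big).$$

The source letters are independent, so conditioning on more of them increases each term. Hence $h_k$ is nondecreasing.

Order the positions by independent uniform marks in $[0,1]$, apply the chain rule in that order, and average over the marks. This gives

$$R_k\ge\frac1nI(X_k^n;Y_k^n)=\int_0^1h_k(t)\,dt\ge(1-\delta)h_k(0)+\delta h_k(1-\delta).$$

We have $I(X_k;Y_k)\le I(X_k;Y_k|J)\le h_k(0)$. The description of the conditional laws above gives $I(X_k;Y_k|T)\le h_k(1-\delta)$. This proves (3) with $s=\delta$.

For limit points, consider the vectors $\big(Q,(I(X_k;Y_k|T))_k\big)$ arising from (2). They form the convex hull of a compact subset of a Euclidean space, and hence a compact set. The other terms in (3) are continuous in $Q$, so (3) passes to the limit.

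### C. Proof of Theorem 3

*Part a.* The first claim follows from (4) and Theorems 1 and 2. If the components are regular, any law (2) with $I(X_k;Y_k|T)\le\mathsf R_k(D_k)$ and $\mathbb E\rho_k\le D_k$ minimizes $I+\lambda_k\mathbb E\rho_k$ on average over $T$. Uniqueness forces $Q_{k,T}=Q_k^*$ almost surely. Hence $Q^*$ is the only limit point of $Q_f$.

*Part b.* We show that the rate spent on fluctuations of $Q_{k,T}$ is better spent on moving its mean. Identify each test channel with its joint law, write $I(Q_k)$ for its mutual information, and use the $\ell_1$ norm. Let $\Phi(Q_1,\dots,Q_K)$ be the sum in (5), which is affine in each argument.

Take a law (2) satisfying (3) with $s=\delta$, and put

$$\bar Q_k=\mathbb EQ_{k,T},\qquad\sigma_k=\mathbb E\|Q_{k,T}-\bar Q_k\|^2.$$

Since $I(\bar Q_k)\le\mathsf R_k(D_k)+r_0$, regularity implies that $\bar Q_k\to Q_k^*$ as $r_0\to0$, uniformly over such laws.

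*Step 1: the gain from fluctuations.* Expand $\Phi$ around $(\bar Q_1,\dots,\bar Q_K)$. The linear terms have mean zero. Hence, for a constant $C>0$ depending only on $P$ and $\tilde\rho$,

$$\mathbb E\tilde\rho\le\Phi(\bar Q_1,\dots,\bar Q_K)+C\sum_k\sigma_k. \tag{10}$$

*Step 2: their cost.* By the optimality conditions for a test channel [22, Sec. 9.4], the backward channel of $Q_k^*$ has the form

$$V_k(x|y)=P_k(x)\alpha_k(x)e^{-\lambda_k\rho_k(x,y)},\qquad\mathbb E\log\alpha_k(X_k)=\mathsf R_k(D_k)+\lambda_kD_k. \tag{11}$$

In particular, $Q_k^*$ is strictly positive. The vectors $V_k(\cdot|y)$ are linearly independent. Indeed, if $\sum_yb(y)V_k(\cdot|y)=0$ with $b\ne0$, then adding a small multiple of $b(y)V_k(x|y)$ to $Q_k^*$ would give, by (11), a second minimizer.

Let $\bar V_k$ be the backward channel of $\bar Q_k$. For signed measures $B$ with zero $x$-marginal, define

$$(\mathcal LB)(x,y)=B(x,y)-\bar V_k(x|y)\sum_{x'}B(x',y).$$

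By linear independence, $\mathcal L$ is injective when $\bar V_k=V_k$. It is therefore uniformly bounded below when $r_0$ is small. Since $X_k$ is independent of $T$, Pinsker's inequality gives

$$I(X_k;Y_k|T)-I(X_k;Y_k)=I(X_k;T|Y_k)\ge\tfrac12\mathbb E\|\mathcal L(Q_{k,T}-\bar Q_k)\|^2\ge c\,\sigma_k$$

for a fixed $c>0$. By (3),

$$I(\bar Q_k)+\delta c\,\sigma_k\le R_k,\qquad\text{and so}\qquad\delta c\,\sigma_k\le r_0. \tag{12}$$

*Step 3: a better use of the rate.* By the assumption on $\tilde\rho_k$, there is a signed measure $B_k$ with zero $x$-marginal such that $\sum B_k\rho_k=0$ and $\sum B_k\tilde\rho_k=1$. For small $\eta>0$, $Q_k^+=Q_k^*+\eta B_k$ is a test channel with distortion $D_k$. Replacing $Q_k^*$ by $Q_k^+$ increases $\Phi(Q_1^*,\dots,Q_K^*)$ by $\eta$.

The function $I+\lambda_k\mathbb E\rho_k$ is smooth and stationary at $Q_k^*$. Therefore

$$0<\gamma\triangleq\max_k\big(I(Q_k^+)-\mathsf R_k(D_k)\big)=O(\eta^2).$$

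Fix $\eta$ so small that $\delta c\,\eta/(2\gamma)\ge C$. Define

$$\theta_k=\delta c\,\sigma_k/\gamma\le r_0/\gamma,\qquad\hat Q_k=(1-\theta_k)\bar Q_k+\theta_kQ_k^+.$$

For $r_0\le\gamma$, this is a test channel with distortion at most $D_k$. By convexity, $I(\bar Q_k)\ge\mathsf R_k(D_k)$, and (12),

$$I(\hat Q_k)\le I(\bar Q_k)+\theta_k\gamma\le R_k.$$

Now replace $\bar Q_k$ by $\hat Q_k$ for one $k$ at a time. As $r_0\to0$, all $\bar Q_l$ and $\hat Q_l$ tend to $Q_l^*$. Hence, for small $r_0$, the $k$th replacement increases $\Phi$ by at least $\theta_k\eta/2\ge C\sigma_k$. With (10), we obtain $\mathbb E\tilde\rho\le\Phi(\hat Q_1,\dots,\hat Q_K)$.

So $\mathsf D_\delta$ is at most the maximum in (5), which is at most $\mathsf D_1$. Theorems 1 and 2 complete the proof.

### D. Proof of Proposition 4

Let $W=g(U)$ and $S_t=tU+\sqrt{t(1-t)}\,G$, where $G$ is an independent standard Gaussian vector. Then $S_t\sim\mathcal N(0,tI)$, and $U-S_t$ is independent of $S_t$. The signal-to-noise ratio of the observation $S_t$ is $t/(1-t)$.

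The I-MMSE relation [18] states that the derivative of mutual information with respect to the signal-to-noise ratio is half the minimum mean-square error. Apply it to both terms of $I(W;S_t)=I(U;S_t)-I(U;S_t|W)$ to get

$$\frac d{dt}I(W;S_t)=\frac{\mathbb E\|\mathbb E(U-S_t|W,S_t)\|^2}{2(1-t)^2}.$$

Put $V(t)=\frac1n\mathbb E\|W-\mathbb E(W|S_t)\|^2$. Since $\mathbb E(S_t|U)=tU$,

$$\mathbb E\big\langle\mathbb E(U-S_t|W,S_t),\,W-\mathbb E(W|S_t)\big\rangle=\mathbb E\langle U-S_t,W\rangle=n(1-t)a.$$

By Cauchy–Schwarz, the derivative is at least $na^2/(2V(t))$. Since $I(W;S_t)\le H(W)$, integration gives

$$\frac2nH(W)\ge a^2\int_0^1\frac{dt}{V(t)}. \tag{13}$$

Two conditionally independent copies of $U$ given $S_t$ have the law of $(U,U_t)$. Thus $2V(t)=\frac1n\mathbb E\|g(U)-g(U_t)\|^2$, which proves the proposition.

### E. Proof of Theorem 5

*Step 1: one code.* Keep the notation of the last proof. Let $g$ have rate at most $R$ and mean-square error at most $D<1$. Put $Z=W-aU$, so that $\mathbb E\langle Z,U\rangle=0$, and define

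$$v(t)=\tfrac1n\mathbb E\|Z-\mathbb E(Z|S_t)\|^2.$$

Then $V(t)=a^2(1-t)+v(t)$. The Hermite expansion of $Z$ as a function of $U$ gives $v(t)=\sum_{j\ge1}w_j(1-t^j)$ with $w_j\ge0$. So $v$ is concave and nonincreasing, with $v(1)=0$.

The distortion constraint reads $(1-a)^2+\frac1n\mathbb E\|Z\|^2\le D$. It implies $a>0$, so $Z$ is nonconstant and $v(t)>0$ for $t<1$. It also implies

$$v(0)\le D-(1-a)^2=\frac{a^2D-(a-1+D)^2}{1-D}\le\frac{a^2D}{1-D}. \tag{14}$$

We claim that, for all $s\in(0,1]$,

$$v(1-s)\ge\frac{a^2s}{e^{2R}(D+s(1-D))-1} \tag{15}$$

and

$$v(1-s)\ge\frac{a^2}{e^{2R}-1}\min\Big\{1,\frac s{\varphi(D)}\Big\}. \tag{16}$$

For (15), bound $v(t)$ by (14) on $[0,1-s]$ and by $v(1-s)$ on $[1-s,1]$. Then (13) gives

$$2R\ge\log\frac1{D+s(1-D)}+\log\Big(1+\frac{a^2s}{v(1-s)}\Big),$$

which rearranges to (15).

For (16), set

$$\tau=1-\varphi(D),\qquad u=v(\tau),\qquad d=\frac u{a^2+u},\qquad L(t)=a^2(1-t)+u.$$

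With $\nu=u/a^2=d/(1-d)$, direct integration gives

$$\frac{\int_0^1(1-t)L(t)^{-2}dt}{\int_0^1L(t)^{-2}dt}=\nu(1+\nu)\log\Big(1+\frac1\nu\Big)-\nu=\varphi(d). \tag{17}$$

The densities proportional to $(1-t+\nu)^{-2}$ have monotone likelihood ratios, so (17) also shows that $\varphi$ is increasing. By (14), $d\le D$. Hence (17) implies $\int_0^1(t-\tau)L^{-2}dt\ge0$.

Concavity of $v$ gives $V(t)-L(t)=v(t)-v(\tau)\le v'(\tau)(t-\tau)$, and $v'(\tau)\le0$. Using the tangent bound $1/V\ge1/L-(V-L)/L^2$ in (13), we find

$$2R\ge a^2\int_0^1\frac{dt}L-a^2v'(\tau)\int_0^1\frac{t-\tau}{L^2}\,dt\ge\log\Big(1+\frac{a^2}u\Big).$$

This is (16) for $s=\varphi(D)$. Larger $s$ follow from the monotonicity of $v$. Smaller $s$ follow from concavity and $v(1)=0$.

*Step 2: several codes.* Suppose $\Sigma\succeq\operatorname{diag}(s_k)$ with $s_k\in(0,1]$. Write each source letter as $X=S+G$, where $G\sim\mathcal N(0,\operatorname{diag}(s_k))$ is independent of the Gaussian vector $S$. Let $Z_k^n=Y_k^n-a_kX_k^n$, and let $v_k$ be the function of Step 1 for $f_k$.

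Since $\mathbb E\langle Z_k^n,X_l^n\rangle=\Sigma_{kl}\mathbb E\langle Z_k^n,X_k^n\rangle=0$, the matrix $M-A\Sigma A$ has entries $\frac1n\mathbb E\langle Z_k^n,Z_l^n\rangle$. Given $S^n$, the vectors $Z_k^n$ are independent, and the law of $Z_k^n$ depends only on $S_k^n$. Moreover, $(S_k^n,X_k^n)$ has the law of $(S_{1-s_k},U)$.

Therefore $M-A\Sigma A$ is the sum of $\operatorname{diag}(v_k(1-s_k))$ and the normalized Gram matrix of the vectors $\mathbb E(Z_k^n|S^n)$. It follows that

$$M-A\Sigma A\succeq\operatorname{diag}\big(v_k(1-s_k)\big). \tag{18}$$

Along an admissible sequence, $(A,M)$ is eventually bounded. To treat its limit points, we apply (15) and (16) with $R_k+\eta$ and $D_k+\eta$, and then let $\eta\downarrow0$.

*Part a.* Take every $s_k$ equal to the least eigenvalue of $\Sigma$. When $e^{2R_k}=1/D_k$, the right-hand side of (15) equals $a_k^2N_{kk}$. So, by (18), every limit point satisfies (7). The diagonal entries give

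$$D_k\ge1-2a_k+M_{kk}\ge1-2a_k+\frac{a_k^2}{1-D_k}=D_k+\frac{(a_k-1+D_k)^2}{1-D_k}.$$

Thus $a_k=1-D_k$, and the positive semidefinite matrix $M-A(\Sigma+N)A$ has zero diagonal. It therefore vanishes. These are the moments of $Q^*$.

*Part b.* Given $(A,M)\in\mathcal M(R,D)$, let $C=M-A(\Sigma+N)A\succeq0$. Take optimal codes $g_k$ for the distortions $d_k=e^{-2R_k}$. For $n\ge2K$, choose vectors $b_k\in\mathbb R^n$ with $\langle b_k,b_l\rangle=nC_{kl}$, all orthogonal to every $\mathbb Eg_l(X_l^n)$. Set

$$f_k=\frac{a_k}{1-d_k}\,g_k+b_k.$$

By part a, the moments of these tuples converge to $(A,M)$. Their rates are at most those of the $g_k$, so the sequence is admissible.

*Part c.* Under (8), take $s_k=\varphi(D_k)$ in (16) and (18). This gives (7), both for individual tuples and for limit points. Together with part b, it proves (9).

### F. Proof of Theorem 6

After a change of sign, we may assume $\kappa>0$. Put $a=1-D$ and fix a small $\epsilon>0$. Let both codes output zero on the same fraction $\epsilon$ of the positions. On the remaining positions, use optimal codes with distortion $d=(D-\epsilon)/(1-\epsilon)$.

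The overall distortion tends to $D$, and the rate tends to $R=\frac{1-\epsilon}2\log\frac1d$. By Theorem 5a, the limiting moments are

$$A=aI,\qquad M_{11}=M_{22}=a,\qquad M_{12}=\frac{\kappa a^2}{1-\epsilon}.$$

Testing the matrix inequality in (7) on the vector $(1,-1)$ shows that it requires

$$\frac1{e^{2R}-1}\le\frac Da-\frac{\kappa\epsilon}{1-\epsilon}. \tag{19}$$

On the other hand, $2R=\log\frac1D+\epsilon\big(\frac aD-\log\frac1D\big)+O(\epsilon^2)$. Hence

$$\frac1{e^{2R}-1}=\frac Da-\epsilon\,\frac{a-D\log(1/D)}{a^2}+O(\epsilon^2)=\frac Da-\epsilon\,(1-\varphi(D))+O(\epsilon^2).$$

Since $\kappa>1-\varphi(D)$, inequality (19) fails for small $\epsilon$.

Our point thus lies outside the compact convex set $\mathcal M(R,D)$. Some quadratic form in $(x,y)$ therefore has a larger expectation there than anywhere on $\mathcal M(R,D)$. Add $\beta\sum_k\big(x_k^2+(x_k-y_k)^2\big)$ to it, with $\beta>0$ large enough to make it nonnegative. This adds $2\beta(1+D)$ at our point and at most that much on $\mathcal M(R,D)$. The strict inequality is preserved.

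### G. Proof of Theorem 7

*Step 1: each code alone.* Let $V_k$ be the backward channel of $Q_k^*$. It is given by (11) under (F), and by $\mathcal N(y,D_k)$ under (G). In both cases, $\log(V_k/P_k)$ equals $-\lambda_k\rho_k(x,y)$ plus a function of $x$ whose mean is $\mathsf R_k(D_k)+\lambda_kD_k$. This yields the familiar single-code bound (compare [9])

$$\mathbb E\,\mathrm{KL}\big(P_{X_k^n|Y_k^n}\|V_k^n(\cdot|Y_k^n)\big)=I(X_k^n;Y_k^n)-n\,\mathbb E_{Q_f}\log\frac{V_k(X_k|Y_k)}{P_k(X_k)}\le n\varepsilon_k. \tag{20}$$

*Step 2: decoupling.* Attach to each letter an auxiliary variable $S$ given which the components are independent. Under (F), use the variable from the proof of Theorem 2. Under (G), write $X=S+G$ with independent Gaussian summands and $G\sim\mathcal N(0,sI)$, where $s$ is the least eigenvalue of $\Sigma$.

Fix a value $y^n$ of positive probability. Let $\mu$ be the true conditional law of $X^n$, and let $\pi=\prod_iQ^*(\cdot|y(i))$. Extend both to $(X^n,S^n)$ through the memoryless channel $P_{S|X}$. The divergence $\mathrm{KL}(\mu\|\pi)$ is finite and is unchanged by this extension. By the chain rule,

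$$\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(\mu_{S^n}\|\pi_{S^n})+\mathbb E_\mu\mathrm{KL}(\mu_{X^n|S^n}\|\pi_{X^n|S^n}). \tag{21}$$

Both conditional laws in the last term are products over $k$. For $\mu$, the $k$th factor is $P_{X_k^n|S^n,Y_k^n}$, because the encoders are separate. For $\pi$, note that

$$Q^*(x|y)\propto P(x)\prod_k\frac{V_k(x_k|y_k)}{P_k(x_k)}.$$

Its $k$th factor is therefore the conditional law of $X_k^n$ given $S^n$ under $V_k^n(\cdot|y_k^n)P_{S|X_k}^n$.

By the chain rule for $(X_k^n,S^n)$, the expected divergence between the $k$th factors is at most the left-hand side of (20). Averaged over $Y^n$, the last term of (21) is thus at most $n\sum_k\varepsilon_k$.

*Step 3: contraction.* The theorem now follows from (21) once we show that

$$\mathrm{KL}(\mu_{S^n}\|\pi_{S^n})\le(1-1/\Lambda)\,\mathrm{KL}(\mu\|\pi). \tag{22}$$

Under (F), the letter $x$ is erased with probability $\delta\prod_kP_k(x_k)/P(x)\ge1/\Lambda$. So $P_{S|X}$ is a degraded version of the erasure channel with erasure probability $1/\Lambda$. Since $\pi$ is a product over time, convexity gives, for every set $\mathcal S$ of positions,

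$$\mathrm{KL}(\mu_{X(\mathcal S)}\|\pi_{X(\mathcal S)})\le\sum_{i\in\mathcal S}\mathbb E_\mu\mathrm{KL}(\mu_{X(i)|X^{i-1}}\|\pi_{X(i)}).$$

Averaging over the set of unerased positions proves (22).

Under (G), the law of $S$ given $X$ is $\mathcal N(s\Gamma X,s^2\Gamma)$, where

$$0\preceq\Gamma\triangleq s^{-1}I-\Sigma^{-1}\preceq(\Lambda-1)\Sigma^{-1}.$$

So $S$ can be generated from $\Gamma^{1/2}X+G'$, with $G'$ standard Gaussian. The law $Q^*(\cdot|y)$ is Gaussian with inverse covariance $\Sigma^{-1}+\operatorname{diag}((1-D_k)/D_k)\succeq\Sigma^{-1}$. In affine coordinates that make $\pi$ standard Gaussian, the channel is therefore a degraded version of the white Gaussian channel with signal-to-noise ratio $\Lambda-1$.

In every dimension, the map $U\mapsto\sqrt t\,U+\sqrt{1-t}\,G'$ multiplies relative entropy with respect to the standard Gaussian law by at most $t$ [23, Ch. 5]. Taking $t=1-1/\Lambda$ proves (22).

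### H. Proof of Corollary 8

We have

$$H(Y^n)=I(X^n;Y^n)=\mathbb E\,\mathrm{KL}(\mu\|\pi)+n\,\mathbb E_{Q_f}\log\frac{Q^*(X|Y)}{P(X)}.$$

The first term is $o(n)$ by Theorem 7. Under (F), the last expectation converges to $I_{Q^*}(X;Y)$ by Theorem 3a. Under (G), its integrand is a quadratic form plus a constant, and Theorem 5a gives the same limit.

Every subcollection of components also satisfies (F) or (G). Hence $\frac1nH(Y^n_{\mathcal A^c})\to I_{Q^*}(X_{\mathcal A^c};Y_{\mathcal A^c})$. Subtracting, and using the product form of $Q^*$, proves part a.

For part b, superadditivity of relative entropy with respect to a product law gives

$$\frac1n\sum_i\mathbb E\,\mathrm{KL}\big(P_{X(i)|Y^n}\|Q^*(\cdot|Y(i))\big)\to0.$$

Under (F), Pinsker's inequality shows that replacing $P_{X(i)|Y^n}$ by $Q^*(\cdot|Y(i))$ changes the distortion of every decoder by $o(1)$, uniformly over decoders. After this replacement, a letter-by-letter decoder is optimal. Its distortion has the stated limit because $Q_f\to Q^*$.

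Under (G), the divergence of a law with mean $m'$ from $\mathcal N(m,C)$ is at least $\frac12(m'-m)^TC^{-1}(m'-m)$. Hence $\mathbb E(X(i)|Y^n)$ approaches the mean of $Q^*(\cdot|Y(i))$ in mean square, on average over $i$. That mean is linear in $Y(i)$, so its error has the stated limit by Theorem 5a.

## IV. Conclusion

We extended the mismatch problem of [1] to correlated sources compressed by separate, arbitrary codes. For strictly positive finite sources, we found the exact guarantee for optimal codes and, with regular components and generic mismatch, for all sufficiently small excess rates. For Gaussian sources and quadratic measures, we found it at all rates under condition (8). In settings (F) and (G), the Markov lemma holds for every choice of optimal codes, so random codebooks are not needed for it.

We have not determined the guarantee at general intermediate rates for finite alphabets, or at positive excess rates for Gaussian sources that violate (8). Example 1 and Theorem 6 show that our formulas can fail there. The logarithmic gap in Example 1 also remains open.
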